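# LIMIT PERIODICITY OF BOUNDED VALUE ITERATION IN GAMES WITH FADING MEMORY: THE EXACT THRESHOLD

Claude

*Autonomous unpublished manuscript*

We study undiscounted value iteration for decision problems and zero-sum games with finitely many actions and outcomes per stage, whose data may depend on the entire past. Let $\mu_k$ bound the total influence of events more than $k$ stages old. If $\sum k^{-2}\log(1/\mu_k)$ diverges, then the $n$-stage value minus $n$ times a constant gain is, whenever bounded, asymptotically limit periodic: no irrational frequency can appear. If the series converges, every minimal rotation of a compact metrizable group appears, already in a deterministic one-player problem with four actions. Neither convexity nor monotonicity is used. We also prove asymptotic limit periodicity for finite hidden-state games with public signals and equi-Lipschitz values, and for the normalized maximal norms of products from a finite set of nonnegative matrices, when these norms are bounded.

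## 1. Introduction

Consider the value-iteration scheme

$$v(n+1)=Qv(n),\qquad n=0,1,\dots,\tag{1.1}$$

$$Qv(x)=\operatorname{val}_{i,j}\Big\{q^{ij}(x)+\sum_{a\in A}p^{ij}(a\mid x)\,v(ax)\Big\},\qquad x\in A^{\mathbb N}.\tag{1.2}$$

Here $A$ is the finite set of outcomes of one stage. An outcome may record the actions, a chance move and a new state. A history $x$ lists the past outcomes, the latest first, and $ax$ is the history after one further outcome $a$. Two players choose $i$ and $j$ from finite sets, $q^{ij}$ is the reward, $p^{ij}$ is the law of the outcome, and val is the value of a matrix game. Thus $v(n)$ is the value of the $n$-stage game with terminal reward $v(0)$, which we assume continuous.

If there is one player and only the latest outcome matters, this is a finite Markov decision problem. Howard [8] conjectured that $v(n)-ng$ then converges, $g$ being the maximal gain. After work of Lanery [11], Schweitzer and Federgruen [15] proved that this sequence is always asymptotically periodic, and determined the least period that serves for all terminal rewards. Akian and Gaubert [2] extended their theory to arbitrary action sets, given a solution of the optimality equation with constant gain. For two players and finitely many states, bounded orbits are asymptotically periodic by the theorem of Weller [18], Nussbaum [12] and Sine [16] on sup-norm nonexpansive maps, which followed the $\ell^1$ result of Akcoglu and Krengel [1].

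These theorems say that the horizon matters only through a linear term and a residue class. On an infinite state space this is false in general, as an irrational rotation of the circle shows. Yet infinite state spaces arise from finitely many actions in several basic situations:

(a) when rewards depend on discounted averages of past decisions, or more generally on the whole past, as in ergodic optimization;

(b) when the state is hidden and must be replaced by its conditional distribution;

(c) when one maximizes the norm of a long product of matrices.

The stationary equations of such models are well studied; see Bousch [4] for (a), Platzman [13] for (b), and Rota and Strang [14] for the extremal norms behind (c). For the iterates themselves, the argument of Dafermos and Slemrod [6] gives asymptotic almost periodicity under a compactness assumption, but says nothing about the frequencies.

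In this paper we determine when the frequencies must be rational. Call a sequence of functions *asymptotically limit periodic* if, for each $\epsilon>0$, it eventually stays within $\epsilon$ of some periodic sequence, in the sup norm. Let $\omega_k$ be the largest value of

$$|q^{ij}(x)-q^{ij}(y)|+\sum_a|p^{ij}(a\mid x)-p^{ij}(a\mid y)|$$

over all actions and all histories that agree in their first $k$ letters. Let $\mu=(\mu_k)_{k\ge0}$ be positive, nonincreasing and tending to zero. The model has *memory $\mu$* if $\sum_{l\ge k}\omega_l=O(\mu_k)$.

Our main result (theorem 5.4) is that every bounded sequence $v(n)-ng$ with constant $g$, in every model with memory $\mu$, is asymptotically limit periodic *if and only if*

$$\sum_{k\ge1}\frac{\log(1/\mu_k)}{k^2}=\infty.\tag{1.3}$$

Geometrically fading memory satisfies (1.3), and so does $\mu_k=\exp(-k/\log k)$, whereas $\mu_k=\exp(-k/\log^2k)$ does not. On each side of the threshold we identify all the limiting motions, up to conjugacy. Boundedness is clearly necessary for the conclusion. It is automatic when only the rewards depend on the past (theorem 5.5).

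The idea of the proof is as follows. Two limit functions keep a constant distance under iteration, and a point at which this distance is attained has a successor with the same property. In the presence of an irrational frequency, such a point determines a real phase. Every stretch of $k$ outcomes along the resulting path must then contain of the order of $\log(1/\mu_k)$ digits of the same real number. A finite alphabet can afford this repetition only if the series in (1.3) converges.

In §2 we attach a compact group to an orbit. In §3 we give a criterion for this group to be totally disconnected. In §4 we prove a forgetting property of nonnegative matrices, which is needed only in §6. The main result is obtained in §5. In §6 we treat hidden-state games with equi-Lipschitz values and finite sets of nonnegative matrices with bounded normalized products; in these models the past need not be forgotten uniformly.

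## 2. Notation and preliminaries

Let $X$ be a compact metric space and let $C(X)$ carry the sup norm $\|\cdot\|$. In §§2 and 3, $T:C(X)\to C(X)$ is nonexpansive, and the orbit $e(n)=T^ne(0)$ is relatively compact.

By a *rotation* $(G,\alpha)$ we mean a compact metrizable abelian group $G$ with an element $\alpha$ whose multiples are dense. The first lemma is standard (cf. [6]).

**LEMMA 2.1.** *There are a rotation $(G,\alpha)$ and a continuous injection $\theta\mapsto u_\theta$ of $G$ into $C(X)$ such that*

(a) $Tu_\theta=u_{\theta+\alpha}$ *and* $\|e(n)-u_{n\alpha}\|\to0$;

(b) $m(\tau)=\|u_{\theta+\tau}-u_\theta\|$ *does not depend on $\theta$.*

PROOF. Let $E$ be the compact set of limit points of the orbit. Take increasing $n_k$ with $e(n_k)\to u$, and put $p_k=n_{k+1}-n_k$. For every $w\in E$,

$$\|T^{p_k}w-w\|\le\|e(n_{k+1})-e(n_k)\|\to0.$$

Hence $T$ is an isometry of $E$ onto itself. Let $G$ be the closure of its powers in the compact isometry group of $E$, written additively, and let $\alpha=T|_E$.

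For $n\ge n_k$ we have $\|e(n)-T^{n-n_k}u\|\le\|e(n_k)-u\|$. Therefore $\|e(n)-T^nu_0\|\to0$ for any limit point $u_0$ of $T^{-n_k}u$. It follows that $G$ acts transitively on $E$. Being abelian, it acts freely. Let $u_\theta$ be the image of $u_0$ under $\theta$. ∎

We call $(G,\alpha)$ the *limit rotation* of the orbit. Part (a) determines it up to isomorphism.

Recall from [7] that a compact abelian group is totally disconnected if and only if its open subgroups form a base at $0$, and if and only if all its characters have finite order.

**LEMMA 2.2.** (a) *The orbit is asymptotically limit periodic if and only if $G$ is totally disconnected.*

(b) *In that case let $\mathcal D$ be the set of indices of the open subgroups of $G$, and let $n_k\to\infty$. Then $e(n_k)$ converges if and only if $n_k$ is eventually constant modulo each $d\in\mathcal D$. In particular, $\lim_k e(k!+r)$ exists for every integer $r$.*

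PROOF. (a) If an open subgroup of index $J$ lies in $\{m\le\epsilon\}$, then $u_{n\alpha}$ is within $\epsilon$ of $u_{(n\bmod J)\alpha}$. Conversely, suppose the orbit is eventually within $\epsilon$ of a $J$-periodic sequence. Then the closure of $J\mathbb Z\alpha$ lies in $\{m\le2\epsilon\}$. This closed subgroup has finite index, so it is open.

(b) The sequence $e(n_k)$ converges if and only if $n_k\alpha$ does. This happens if and only if $n_k\alpha$ converges in every quotient by an open subgroup, and each such quotient is cyclic with generator $\alpha$. ∎

When $\mathcal D$ is finite, part (b) has the form of [15, theorem 5.8].

Finally, consider a process, possibly deterministic, with values in a compact metric space. A *stationary limit* of it is a weak limit point of the Cesàro averages of its shifted laws. A stationary limit exists and is stationary. It retains every closed relation among finitely many consecutive terms that the original process satisfies at all times.

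## 3. The structure of the contact sets

For $\tau\in G$ and $\sigma=\pm1$ define the compact sets

$$K_\tau^\sigma=\{(\theta,x)\mid u_{\theta+\tau}(x)-u_\theta(x)=\sigma m(\tau)\},\qquad K_\tau=K_\tau^{+1}\cup K_\tau^{-1}.$$

The *contact set* $K_\tau$ is nonempty. We measure distances in $X$ by the pseudometric

$$D(x,x')=\max_\theta|u_\theta(x)-u_\theta(x')|.$$

The next lemma says that a contact point determines the phase along one direction in $G$. Its last step is the exchange argument familiar from optimal transport.

**LEMMA 3.1.** *Suppose $G$ is not totally disconnected. Then there are a continuous homomorphism $\gamma:\mathbb R\to G$, an element $\tau\ne0$ and a constant $C>0$ with the following property. If $\theta\in G$, $s,s'\in[0,1]$, and both $(\theta+\gamma(s),x)$ and $(\theta+\gamma(s'),x')$ lie in the same set $K_\tau^\sigma$, then*

$$|s-s'|^2\le C\,D(x,x').\tag{3.1}$$

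PROOF. Some character $\chi_0$ has infinite order. Since $\mathbb R$ is divisible, there is a homomorphism $\lambda$ from the character group to $\mathbb R$ with $\lambda(\chi_0)=1$. By duality, the equations $\chi(\gamma(s))=\exp(\mathrm is\lambda(\chi))$ define a nontrivial continuous homomorphism $\gamma$.

The function $f(s)=m(\gamma(s))$ is bounded and continuous, vanishes at $0$, and is positive somewhere on $(0,\infty)$. For small $\eta>0$, the maximum of $f(s)-\eta\sqrt s$ over $s\ge0$ is therefore positive and is attained at some $s_0>0$. After rescaling $\gamma$ and $\eta$, we may assume $s_0=1$. Put $\tau=\gamma(1)$. Then $m(\tau)>0$, and for $|\delta|\le1$,

$$f(1+\delta)+f(1-\delta)-2f(1)\le\eta\big(\sqrt{1+\delta}+\sqrt{1-\delta}-2\big)\le-\eta\delta^2/4.\tag{3.2}$$

Write $\theta_1=\theta+\gamma(s)$, $\theta_2=\theta+\gamma(s')$ and $\delta=s-s'$. Then

$$\begin{aligned}2f(1)&=\sigma[u_{\theta_1+\tau}(x)-u_{\theta_1}(x)]+\sigma[u_{\theta_2+\tau}(x')-u_{\theta_2}(x')]\\&\le\sigma[u_{\theta_1+\tau}(x)-u_{\theta_2}(x)]+\sigma[u_{\theta_2+\tau}(x')-u_{\theta_1}(x')]+2D(x,x')\\&\le f(1+\delta)+f(1-\delta)+2D(x,x').\end{aligned}$$

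Together with (3.2), this gives (3.1) with $C=8/\eta$. ∎

A *contact process* for $\tau$ is a stationary process $(\theta_t,x_t,c_t)_{t\ge0}$, with $c_t$ in a finite set, such that almost surely

$$(\theta_t,x_t)\in K_\tau,\qquad\theta_{t+1}=\theta_t-\alpha.$$

Let $(\epsilon_k)$ be positive and nonincreasing. The process has *resolution* $(\epsilon_k)$ if, for all large $k$, there is an $X$-valued function $\hat x_k$ with

$$\Pr\{D(x_k,\hat x_k(c_0,\dots,c_{k-1}))\le\epsilon_k\}\ge3/4.\tag{3.3}$$

**THEOREM 3.2.** *Suppose that every $\tau\ne0$ has a contact process with a resolution satisfying $\sum k^{-2}\log(1/\epsilon_k)=\infty$. Then the orbit is asymptotically limit periodic.*

PROOF. Suppose not. By lemma 2.2 we may take $\gamma,\tau,C$ from lemma 3.1. Take a contact process for $\tau$ as in the hypothesis, and note that $\epsilon_k\to0$.

The law of $\theta_0$ is invariant under translation by $\alpha$, so it is Haar measure. Let $S$ be uniform on $[0,1)$ and independent of the process, and put $\Theta=\theta_0-\gamma(S)$. Then $\Theta$ is independent of $S$, and

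$$\theta_t=\Theta-t\alpha+\gamma(S).$$

Fix a large $k$ and define

$$Y=(c_0,\dots,c_{k-1}),\quad Y'=(c_k,\dots,c_{2k-1}),\quad L_k=\lfloor(2C\epsilon_k)^{-1/2}\rfloor,\quad Z=\lfloor L_kS\rfloor.$$

Let $H$ denote Shannon entropy, always conditional on $\Theta$. Then $H(Z)=\log L_k$. Since $\Theta$ and $\Theta-k\alpha$ generate the same $\sigma$-field, stationarity gives $H(Y)=H(Y')$. Call this number $H_k$.

Fix values of $\Theta$ and $Y$. By (3.1), the values of $S$ compatible with the event in (3.3) lie in two sets, one for each sign, each of diameter at most $1/L_k$. On that event $Z$ therefore has at most four possible values. Conditioning on whether the event occurs, we get

$$H(Z\mid Y)\le\log2+\log4+\tfrac14\log L_k.$$

The same argument at time $2k$ gives the same bound for $H(Z\mid Y')$. Hence

$$\begin{aligned}H_{2k}&\le H(Z)+H(Y\mid Z)+H(Y'\mid Z)\\&=2H_k-H(Z)+H(Z\mid Y)+H(Z\mid Y')\\&\le2H_k-\tfrac12\log L_k+\log64.\end{aligned}$$

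Divide by $2k$ and sum over $k=2^j$, for $j$ large. The nonnegative numbers $H_k/k$ telescope, so $\sum_j2^{-j}\log L_{2^j}<\infty$. As $\epsilon_k$ is monotone, this implies $\sum k^{-2}\log(1/\epsilon_k)<\infty$, a contradiction. ∎

Telescoping block entropies over scales is a known device; compare the entropy decrement argument of Tao [17].

## 4. The splitting of a stationary filter

Let $\{M^a\mid a\in A\}$ be a finite family of nonnegative $N\times N$ matrices. For a row vector $y$, write $|y|$ for its $\ell^1$ norm and $\bar y=y/|y|$. Let $\Delta$ be the set of probability vectors.

A *stationary filter* is a stationary process $(\theta_t,b_t,a_t)$, with $\theta_t$ in a compact metric space, $b_t\in\Delta$ and $a_t\in A$, such that almost surely

$$b_tM^{a_t}\ne0,\qquad b_{t+1}=b_tM^{a_t}/|b_tM^{a_t}|.$$

Such a filter need not forget its initial value. We show that it is a finite sum of parts which do. The construction follows the idea of Kunita's maximal invariant measure [10] (cf. Chigansky and van Handel [5]): reveal the state at a time in the remote past.

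For $\xi=1,\dots,N$, let $b_0^\xi$ agree with $b_0$ in coordinate $\xi$ and vanish elsewhere. Define $b_t^\xi$ recursively, so that

$$|b_tM^{a_t}|\,b_{t+1}^\xi=b_t^\xi M^{a_t},\qquad\sum_\xi b_t^\xi=b_t.\tag{4.1}$$

A stationary limit of the enlarged process is called a *splitting*. It satisfies (4.1), and the law of $(\theta_t,b_t,a_t)_{t\ge0}$ is unchanged.

In a splitting, the events $\{b_t^\xi=0\}$ increase with $t$ and have equal probabilities. So each part is almost surely always zero or never zero. Let $I_t^\xi$ be the support of $b_t^\xi$, and put

$$y_k^\xi=\mathbf 1_{I_0^\xi}M^{a_0}\cdots M^{a_{k-1}}.$$

**LEMMA 4.1.** *In a splitting, almost surely, $|\bar b_k^\xi-\bar y_k^\xi|\to0$ geometrically for every nonzero part. The rate may be random.*

PROOF. Put $\psi(y)=|y|\,\|\bar y\|_2^2$ and $\psi(0)=0$. This function is continuous and positively homogeneous. If $y=\sum y_i$ with nonnegative vectors $y_i$, then, omitting zero terms,

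$$\sum_i\psi(y_i)-\psi(y)=\sum_i|y_i|\,\|\bar y_i-\bar y\|_2^2\ge0.\tag{4.2}$$

Let $\pi_{k,i}$ be row $i$ of $M^{a_0}\cdots M^{a_{k-1}}$, divided by $|b_0M^{a_0}\cdots M^{a_{k-1}}|$. Then $b_k^\xi=\sum_ib_0^\xi(i)\pi_{k,i}$. Put

$$\Psi_k=\mathbb E\sum_ib_0(i)\psi(\pi_{k,i}).$$

Let a prime denote a shift by one stage. Then $\pi_{k+1,i}=\sum_jM^{a_0}_{ij}\pi'_{k,j}/|b_0M^{a_0}|$, and (4.2) gives

$$\sum_ib_0(i)\psi(\pi_{k+1,i})\le\sum_jb_1(j)\psi(\pi'_{k,j}).$$

By stationarity, $\Psi_k$ decreases to a limit $\Psi$.

Before we pass to the stationary limit, $\mathbb E\sum_\xi\psi(b_t^\xi)=\Psi_t$. In the splitting this expectation therefore equals $\Psi$ for every $t$. Applying (4.2) in the splitting, we obtain

$$\mathbb E\sum_\xi R_k^\xi=\Psi_k-\Psi\to0,\qquad R_k^\xi=\sum_ib_0^\xi(i)\,|\pi_{k,i}|\,\|\bar\pi_{k,i}-\bar b_k^\xi\|_2^2.\tag{4.3}$$

For a nonzero part $\xi$, define the stochastic matrix and probability vector

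$$P_k(j,i)=\frac{b_0^\xi(i)\pi_{k,i}(j)}{b_k^\xi(j)},\qquad p_k(i)=\frac{b_0^\xi(i)|\pi_{k,i}|}{|b_k^\xi|}\qquad(j\in I_k^\xi,\ i\in I_0^\xi).$$

Let $\delta_k$ be Dobrushin's coefficient of $P_k$, that is, half the largest $\ell^1$ distance between two rows. For a zero part put $\delta_k=0$. By the Cauchy–Schwarz inequality,

$$\sum_i|P_k(j,i)-p_k(i)|=\frac{\sum_ib_0^\xi(i)|\pi_{k,i}|\,|\bar\pi_{k,i}(j)-\bar b_k^\xi(j)|}{b_k^\xi(j)}\le\frac{(R_k^\xi)^{1/2}}{b_k^\xi(j)}.$$

The law of the smallest positive entry of $b_k^\xi$ does not depend on $k$. Hence (4.3) implies that $\delta_k\to0$ in probability.

The matrix $P_{k+l}$ is the product of $P_l$, shifted by $k$ stages, and $P_k$. Dobrushin's coefficient is submultiplicative and at most one. Fix $l$. By the ergodic theorem for the $l$-step shift, almost surely on $\{\delta_l\le1/2\}$ a positive fraction of the successive blocks of length $l$ have coefficient at most $1/2$. On this event, $\delta_k\to0$ geometrically. Its probability tends to one as $l\to\infty$, so the decay is geometric almost surely.

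Finally, $y_k^\xi$ has support $I_k^\xi$, and there

$$y_k^\xi(j)/b_k^\xi(j)=\sum_{i\in I_0^\xi}P_k(j,i)/b_0^\xi(i).$$

These ratios are at least one. They differ from each other by at most $\delta_k\max_{i\in I_0^\xi}1/b_0^\xi(i)$. The lemma follows. ∎

**COROLLARY 4.2.** *Suppose that, for some norm $\|\cdot\|_*$, the weights $w^\xi=\|b_t^\xi\|_*/\|b_t\|_*$ of a splitting almost surely do not depend on $t$. Put $c_t=(a_t,I_t^1,\dots,I_t^N)$. Conditionally on almost any value of $w=(w^\xi)$, the process is stationary, and there are $\kappa>0$ and $\Delta$-valued functions $\hat b_k$ such that, for all large $k$,*

$$\Pr\{|b_k-\hat b_k(c_0,\dots,c_{k-1})|\le\exp(-\kappa k)\}\ge3/4.$$

PROOF. The vector $w$ is shift invariant, so conditioning on it preserves stationarity. Summing over the nonzero parts, we have

$$b_k/\|b_k\|_*=\sum_\xi w^\xi\,b_k^\xi/\|b_k^\xi\|_*.$$

Let $\hat b_k$ be the $\ell^1$ normalization of $\sum_\xi w^\xi y_k^\xi/\|y_k^\xi\|_*$, chosen arbitrarily where this is undefined. By lemma 4.1, $|b_k-\hat b_k|\to0$ geometrically, almost surely. Choose $\kappa>0$ so that the exponential rate exceeds $\kappa$ with probability greater than $3/4$. ∎

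## 5. The asymptotic behavior of $v(n)$

In this section $X=A^{\mathbb N}$. Let $\operatorname{var}_kv$ be the supremum of $|v(x)-v(y)|$ over histories that agree in their first $k$ letters. We call $Q$ a *local operator with memory $\mu$* if

$$Qv(x)=F\big(x,(v(ax))_{a\in A}\big),$$

where

(i) $F(x,\cdot)$ is nonexpansive for the sup norm on $\mathbb R^A$ and commutes with the addition of constants;

(ii) $|F(x,z)-F(y,z)|\le\omega_k(1+\|z\|)$ when $x$ and $y$ agree in their first $k$ letters, and $\sum_{l\ge k}\omega_l=O(\mu_k)$.

The operator (1.2) of a model with memory $\mu$ is of this kind.

**THEOREM 5.1.** *Let $Q$ be a local operator with memory $\mu$, let $v(0)$ be continuous, and suppose that $e(n)=v(n)-ng$ is bounded for some constant $g$.*

(a) *The sequence $e(n)$ is relatively compact, and so has a limit rotation.*

(b) *If (1.3) holds, it is asymptotically limit periodic.*

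PROOF. (a) The sequence is an orbit of the nonexpansive operator $T=Q-g$. Let $R=\sup\|e(n)\|$. By (i) and (ii),

$$\operatorname{var}_ke(n+1)\le(1+R)\omega_k+\operatorname{var}_{k+1}e(n).$$

Iterating,

$$\operatorname{var}_ke(n)\le(1+R)\sum_{l\ge k}\omega_l+\operatorname{var}_{k+n}e(0).\tag{5.1}$$

The Arzelà–Ascoli theorem now applies.

(b) Let $n\to\infty$ in (5.1). This gives a constant $C'$ such that $D(x,y)\le C'\mu_k$ whenever $x$ and $y$ agree in their first $k$ letters.

Fix $\tau\ne0$. If $(\theta,x)\in K_\tau$, then

$$m(\tau)=|Tu_{\theta-\alpha+\tau}(x)-Tu_{\theta-\alpha}(x)|\le\max_a|u_{\theta-\alpha+\tau}(ax)-u_{\theta-\alpha}(ax)|\le m(\tau).$$

So $(\theta-\alpha,ax)\in K_\tau$ for some $a$. Repeating this step produces a sequence $(\theta_t,x_t,a_t)$ with $x_{t+1}=a_tx_t$. A stationary limit of this sequence is a contact process with $c_t=a_t$. The first $k$ letters of $x_k$ are $a_{k-1},\dots,a_0$, so the process has resolution $(C'\mu_k)$. Apply theorem 3.2. ∎

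For the converse we must write the phase of a rotation into a sequence of actions. We use a construction of Toeplitz type (cf. [9]).

**LEMMA 5.2.** *Let $(G,\alpha)$ be a rotation, and let $\delta_j\in(0,1]$, $j\ge0$, decrease to zero. Assume that $G$ is totally disconnected or that $\sum2^{-j}\log(1/\delta_j)<\infty$. Let $A=\{0,1\}^2$. Then there are a compatible invariant metric $d(\theta-\theta')$ on $G$ of diameter at most $\delta_0$, a set $\Sigma\subset X$, and a map $\varphi:X\to G$ such that*

(a) *$d(\varphi(x)-\varphi(y))\le\delta_j$ whenever $x$ and $y$ agree in their first $2^{j+1}$ letters;*

(b) *$\varphi(\Sigma)=G$, and each $x\in\Sigma$ has a successor $ax\in\Sigma$ with $\varphi(ax)=\varphi(x)+\alpha$.*

PROOF. Let $\chi_1,\chi_2,\dots$ be characters that separate the points of $G$. Let $l_{ij}\ge0$ be the least integer such that $\chi_i(G)$ can be partitioned into at most $2^{l_{ij}}$ sets of diameter at most $\delta_j$. Under either assumption, $\sum_j2^{-j}l_{ij}<\infty$ for each $i$. Choose $j_1<j_2<\cdots$ with $\sum_{j\ge j_i}2^{-j}l_{ij}\le2^{-i}$, and put

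$$d(\theta)=\sup_i\tfrac12\delta_{j_i}|\chi_i(\theta)-1|,\qquad l_j=\sum_{i:\,j_i\le j}l_{ij}.$$

Characters with $j_i>j$ contribute at most $\delta_j$ to $d$. Hence $G$ has a partition $\mathcal P_j$ into at most $2^{l_j}$ sets of diameter at most $\delta_j$. Label these sets by distinct strings of $l_j$ bits. Note that $\sum_j2^{-j}l_j\le1$.

For $j=0,1,\dots$ in turn, reserve $l_j$ residue classes modulo $2^j$, disjoint from all the classes reserved before. This is possible because $2^j(1-\sum_{h<j}2^{-h}l_h)\ge l_j$ classes are still free.

For $\theta\in G$ define letters $c_t(\theta)\in A$, $t\in\mathbb Z$, as follows.

(1) In each block $[r,r+2^j)$ with $2^j\mid r$, the first bits at the $l_j$ positions reserved at level $j$ spell the label of the member of $\mathcal P_j$ containing $\theta+r\alpha$. At unreserved positions the first bit is $0$.

(2) For $t\ne0$ the second bit is the parity of $\nu(t)$, the exponent of $2$ in $t$. For $t=0$ it is $0$.

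Let $\Sigma$ consist of the histories $x(\theta,t)=(c_t(\theta),c_{t-1}(\theta),\dots)$.

Suppose $x(\theta,t)$ and $x(\theta',t')$ agree in their first $2^{j+1}$ letters. We claim that $t\equiv t'\pmod{2^j}$. Otherwise $\nu(t-t')=h<j$. Some $i\in[0,2^{j+1})$ then has $\nu(t-i)=h+1$, hence $\nu(t'-i)=h$, which contradicts (2).

The two windows therefore contain complete level-$j$ blocks in the same position, starting at $t-i$ and $t'-i$, say. By (1), $\theta+(t-i)\alpha$ and $\theta'+(t'-i)\alpha$ lie in the same member of $\mathcal P_j$. Thus

$$d\big((\theta+t\alpha)-(\theta'+t'\alpha)\big)\le\delta_j.$$

It follows that $\varphi(x(\theta,t))=\theta+t\alpha$ is well defined, satisfies (a) and (b) on $\Sigma$, and extends continuously to the closure of $\Sigma$.

For $x$ outside this closure, let $W$ be its longest prefix that begins some member of $\Sigma$. Give $\varphi(x)$ the value of $\varphi$ at one such member, chosen as a function of $W$ alone. If two histories share a prefix that begins a member of $\Sigma$, their representatives share it too. If they share a prefix that does not, they have the same representative. So (a) holds on $X$. ∎

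**THEOREM 5.3.** *Let $(G,\alpha)$ be a rotation. Assume that $G$ is totally disconnected or that (1.3) fails. Then there is a deterministic one-player problem*

$$Qv(x)=\max_{a\in A}\{q^a(x)+v(ax)\}$$

*with four actions and memory $\mu$, and a continuous $v(0)$, such that $v(n)$ is bounded and has limit rotation $(G,\alpha)$.*

PROOF. We may assume $\mu_0\le1$. Put $\delta_j=4^{-j-2}\mu_{2^{j+2}}$. If (1.3) fails, then $\sum2^{-j}\log(1/\delta_j)<\infty$, by monotonicity of $\mu$. So lemma 5.2 applies. Define

$$q^a(x)=-d(\varphi(ax)-\varphi(x)-\alpha),\qquad f_\theta(x)=-d(\varphi(x)+\theta).$$

We have $\operatorname{var}_lq^a\le2\delta_0$ for all $l$, and $\operatorname{var}_lq^a\le2\delta_j$ for $l\ge2^{j+1}$. Hence

$$\sum_{l\ge k}\omega_l\le\sum_{j:\,2^{j+2}>k}2^{j+3}\delta_j\le\mu_k.$$

The triangle inequality gives $Qf_\theta\le f_{\theta+\alpha}$. Therefore $w^n_\theta=Q^nf_{\theta-n\alpha}$ is nonincreasing in $n$. Following the successors in lemma 5.2(b) costs nothing, so $w_\theta^n=f_\theta$ on $\Sigma$. Moreover,

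$$\|w^n_\theta-w^n_{\theta'}\|\le d(\theta-\theta'),\qquad\operatorname{var}_kw^n_\theta\le\mu_k+\sup_\tau\operatorname{var}_kf_\tau\quad(k\ge0).$$

The second bound follows as in (5.1); the factor $1+R$ is absent because only the rewards depend on $x$.

The functions $w^n$ are thus bounded and equicontinuous on $G\times X$. They converge uniformly to a continuous $w$ with $Qw_\theta=w_{\theta+\alpha}$. The map $\theta\mapsto w_\theta$ is injective, because for $x\in\Sigma$ we have $w_\theta(x)=0$ exactly when $\varphi(x)=-\theta$. With $v(0)=f_0$ we get $v(n)=w^n_{n\alpha}$, so $\|v(n)-w_{n\alpha}\|\to0$. ∎

Theorems 5.1 and 5.3, with lemma 2.2, give the main result.

**THEOREM 5.4.** *Fix a positive nonincreasing sequence $\mu$ tending to zero. Consider all bounded sequences $v(n)-ng$, with $g$ constant and $v(0)$ continuous, generated by local operators with memory $\mu$.*

(a) *If (1.3) holds, the limit rotations that occur are exactly the totally disconnected ones.*

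(b) *If (1.3) fails, every rotation occurs.*

(c) *All these sequences are asymptotically limit periodic if and only if (1.3) holds.*

*The same statements hold within the class of games (1.2), and within the class of deterministic one-player problems with four actions.*

In one important case no boundedness assumption is needed.

**THEOREM 5.5.** *Suppose that the model (1.2) has memory $\mu$ satisfying (1.3), and that $p^{ij}(a\mid x)$ does not depend on $x$. Then there is a constant $g$ such that $v(n)-ng$ is asymptotically limit periodic for every continuous $v(0)$.*

PROOF. Here $\operatorname{var}_kQv\le\omega_k+\operatorname{var}_{k+1}v$, so the spans $\operatorname{var}_0v(n)$ are bounded. Fix $x$ and put $s_n=v(n)(x)$. Then $\|v(l)-v(0)-s_l\|\le B$ for some $B$ and all $l$. Applying $Q^n$ gives

$$|s_{n+l}-s_n-s_l|\le B.\tag{5.2}$$

By subadditivity, $g=\lim s_n/n$ exists and $|s_n-ng|\le B$. By nonexpansiveness, $g$ does not depend on $v(0)$. Apply theorem 5.1. ∎

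In particular, the normalized iterates of the Lax–Oleinik operator of any Hölder potential on a full shift are asymptotically limit periodic.

REMARK 1. Theorem 5.1 also covers multichain decision problems with history-dependent rewards. Suppose there is one player, $p$ and $g$ depend on $x$ only through its first letter, and $e(n)=v(n)-ng$ is bounded. Dividing (1.1) by $n$ gives $g(x)=\max_i\sum_ap^i(a\mid x)g(ax)$. An action that misses this maximum loses an amount proportional to $n$. For large $n$, therefore, $e(n+1)=Te(n)$, where $T$ uses the rewards $q^i-g$ and only the actions attaining the maximum (cf. [15, (2.12)]). This $T$ is a local operator with the same memory.

## 6. Hidden states and matrix products

First consider a zero-sum game with $N$ hidden states and finitely many actions and signals. Both players observe the actions $i,j$ and a signal $o$. The nonnegative matrix $M^{ijo}$ gives the joint probabilities of the next state and of $o$, so $\sum_oM^{ijo}$ is stochastic. The rewards are column vectors $q^{ij}$. For $b\in\Delta$,

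$$Qv(b)=\operatorname{val}_{i,j}\Big\{bq^{ij}+\sum_o|bM^{ijo}|\,v\big(bM^{ijo}/|bM^{ijo}|\big)\Big\},\tag{6.1}$$

where terms of probability zero are omitted. Some assumption is needed here, since Ziliotto [19] showed that even $v(n)/n$ may diverge.

**THEOREM 6.1.** (a) *If the functions $v(n)$ generated by (6.1) are equi-Lipschitz on $\Delta$, there is a constant $g$ such that $v(n)-ng$ is asymptotically limit periodic.*

(b) *The hypothesis of (a) holds if $v(0)$ is Lipschitz and all the matrices $M^{ijo}$ have positive entries.*

PROOF. (a) The spans of the $v(n)$ are bounded, so (5.2) provides $g$ with $v(n)-ng$ bounded. This orbit of $T=Q-g$ is relatively compact, and $D(b,b')=O(|b-b'|)$.

Fix $\tau\ne0$ and let $(\theta,b)\in K_\tau$. The values of two matrix games differ by at most the largest difference of their entries. Hence, for some pair $(i,j)$, the mean of $u_{\theta-\alpha+\tau}-u_{\theta-\alpha}$ at the next belief has modulus at least $m(\tau)$. Every next belief $b'$ of positive probability then satisfies $(\theta-\alpha,b')\in K_\tau$.

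Use such a pair at each stage, draw the signal with its true probabilities, put $a_t=(i_t,j_t,o_t)$, and take a stationary limit. The identities

$$\mathbb E[\Phi\,\mathbf 1\{o_t=o\}]=\mathbb E\big[\Phi\,|b_tM^{i_tj_to}|\big]\tag{6.2}$$

hold for every continuous function $\Phi$ of the variables that precede the drawing of $o_t$. They survive shifts, averages and weak limits. In particular $b_tM^{a_t}\ne0$ almost surely, so we have a stationary filter in $K_\tau$.

For the same reason, (6.2) holds in a splitting of this filter, with $\Phi$ allowed to depend on the parts $b_s^\xi$, $s\le t$. By (4.1), the conditional mean of $|b_{t+1}^\xi|$ is

$$\sum_o|b_t^\xi M^{i_tj_to}|=|b_t^\xi|.$$

A bounded stationary martingale has increments of zero variance, so $|b_t^\xi|$ does not depend on $t$. Corollary 4.2 now yields a contact process with geometric resolution. Apply theorem 3.2.

(b) Let $h=h(b,b')\in[0,\infty]$ be Hilbert's projective distance. By Birkhoff's theorem [3], there are $\lambda<1$ and $h_0<\infty$ such that every $M^{ijo}$ maps $b,b'$ to vectors at distance at most $\min(\lambda h,h_0)$. For given actions, the two signal laws have common mass at least $\max(\exp(-h),c)$, where $c>0$ is the smallest row sum of the matrices.

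Put $K=2/(1-\lambda)$ and $d=1-\exp(-Kh)$. Under a maximal coupling of the signals, the expected $d$-distance between the next beliefs is at most

$$\min\{1-\exp(-(K-1)h),\ 1-c\exp(-Kh_0)\}.$$

The ratio of this bound to $d$ is continuous and less than one on $(0,\infty]$, and tends to $(K-1)/K$ as $h\to0$. It is therefore at most some $\beta<1$.

Since $|b-b'|\le2d$, the $d$-Lipschitz constants $\ell_n$ of $v(n)$ are finite and satisfy $\ell_{n+1}\le2\max\|q^{ij}\|+\beta\ell_n$. So they are bounded, and as $d\le1$, so are the spans. Each belief update is Lipschitz from $|\cdot|$ to $h$. One more application of (6.1) proves the assertion. ∎

Next let $\{M^a\}$ be any finite family of nonnegative matrices, and write $M^W$ for the product along a word $W$. The joint spectral radius [14] is

$$\rho=\lim_n\max_{W\in A^n}\|M^W\|^{1/n}.$$

For a single irreducible matrix, Frobenius's theorem makes $\rho^{-n}M^n$ asymptotically periodic. The following is its counterpart for finite families.

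**THEOREM 6.2.** *Let $\{M^a\}$ be a finite family of nonnegative matrices with $\rho>0$. Suppose that the matrices $\rho^{-n}M^W$, $W\in A^n$, $n\ge0$, are bounded; this holds whenever $\sum_aM^a$ is irreducible. Then*

$$\rho^{-n}\max_{W\in A^n}yM^Wz\qquad\text{and}\qquad\rho^{-n}\max_{W\in A^n}\|M^W\|$$

*are asymptotically limit periodic, for every row vector $y\ge0$, every column vector $z$ and every matrix norm.*

PROOF. Normalize $\rho=1$. Diagonal entries of products are then at most one. In the irreducible case, choose for each $i,j$ a word $W'$ with $M^{W'}_{ji}>0$. The inequality $M^W_{ij}M^{W'}_{ji}\le1$ proves boundedness.

As in [14], put $\|y\|_*=\sup_W|yM^W|$, the empty word included. This is a norm with $\|yM^a\|_*\le\|y\|_*$. Let $X=\{y\ge0\mid\|y\|_*=1\}$, and extend functions on $X$ homogeneously to the nonnegative cone. Then $Tv(y)=\max_av(yM^a)$ is nonexpansive on $C(X)$. If $v(0)$ is homogeneous and Lipschitz, its iterates are bounded and equi-Lipschitz on $X$.

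Let $\tau\ne0$ and $(\theta,y)\in K_\tau$. For some $a$,

$$m(\tau)\le|(u_{\theta-\alpha+\tau}-u_{\theta-\alpha})(yM^a)|\le m(\tau)\|yM^a\|_*.$$

Hence $yM^a\in X$ and $(\theta-\alpha,yM^a)\in K_\tau$. Repeat this step and take a stationary limit. We obtain a stationary filter $b_t=\bar y_t$ with $\|b_tM^{a_t}\|_*=\|b_t\|_*$. In a splitting of it, (4.1) gives

$$\frac{\|b_{t+1}^\xi\|_*}{\|b_{t+1}\|_*}=\frac{\|b_t^\xi M^{a_t}\|_*}{\|b_tM^{a_t}\|_*}\le\frac{\|b_t^\xi\|_*}{\|b_t\|_*}.$$

A stationary nonincreasing sequence is almost surely constant. Since normalization is a bi-Lipschitz map between $X$ and $\Delta$, corollary 4.2 and theorem 3.2 show that $T^nv(0)$ is asymptotically limit periodic.

The first assertion follows with $v(0)(y)=yz$. For the second, let the family act by right multiplication on nonnegative $N\times N$ matrices, regarded as vectors of length $N^2$. Take the matrix norm as $v(0)$, and evaluate at the identity. ∎

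The conclusion cannot be improved to asymptotic periodicity.

EXAMPLE 1. Let $U$ be the transition matrix of five independent two-state chains, each of which leaves its first state for good with probability $1/2$ per step. Let $\iota$ be the unit row vector of the state in which none has left. Put

$$r(x)=\big(x(1-x),\,1-x,\,x,\,1,\,0\big),\qquad c(x)=\big(1,\,1-x,\,x,\,x(1-x),\,x^2(1-x)\big)^{\mathsf T}.$$

Then $r(x)c(x')=1-(x-x')^2$.

Each nonzero $c_i(x)r_j(x)$ is a product of at most five factors $x$ or $1-x$. So there are 0–1 column vectors $\beta_{ij}$ with $\iota U^k\beta_{ij}=c_i(2^{-k})r_j(2^{-k})$ for all $k\ge0$. Let $M^0=I_5\otimes U$, and let $M^1$ have the blocks $\beta_{ij}\iota$. For every row vector $\zeta\in\mathbb R^5$,

$$(\zeta\otimes\iota)M^{0^k1}=\big(\zeta\,c(2^{-k})\,r(2^{-k})\big)\otimes\iota,$$

where $0^k1$ is the word of $k$ zeros followed by a one. As $0\le r(x)c(x')\le1$ on $[0,1]^2$, all products are bounded.

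Take $y=(1,0,0,0,\frac14)\otimes\iota$ and $z=((0,0,0,1,0)\otimes\iota)^{\mathsf T}$. For $W=0^{k_1}1\cdots0^{k_s}1$ and $x_i=2^{-k_i}$,

$$yM^Wz=\Big(1+\tfrac14x_1^2(1-x_1)\Big)\prod_{i<s}\big(1-(x_i-x_{i+1})^2\big).$$

If the $k_i$ are not all equal, the first change contributes a factor at most $1-x_1^2/4$, and the value is at most one. Each trailing zero divides the value by $32$, and a word of zeros has value $0$. So the maximum over words of length $n\ge2$ is attained with equal blocks. Since $x^2(1-x)$ vanishes at $1$ and increases on $[0,\frac12]$,

$$\max_{W\in A^n}yM^Wz=1+4^{-p}\big(1-2^{1-p}\big),\qquad p=\text{the least prime factor of }n.$$

In particular $\rho=1$. This sequence has infinitely many limit points, so it is not asymptotically periodic.

REMARK 2. Our proofs give no rate of convergence, and no procedure for finding the set $\mathcal D$ comparable to the one in [15] for finding the period. We also do not know whether, with two players, boundedness of $v(n)-ng$ can replace the Lipschitz hypothesis of theorem 6.1(a).

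## References

[1] Akcoglu, M. A. and Krengel, U. (1987). Nonlinear Models of Diffusion on a Finite Space. *Probab. Theory Related Fields* **76** 411–420.

[2] Akian, M. and Gaubert, S. (2003). Spectral Theorem for Convex Monotone Homogeneous Maps, and Ergodic Control. *Nonlinear Anal.* **52** 637–679.

[3] Birkhoff, G. (1957). Extensions of Jentzsch's Theorem. *Trans. Amer. Math. Soc.* **85** 219–227.

[4] Bousch, T. (2001). La Condition de Walters. *Ann. Sci. École Norm. Sup.* **34** 287–311.

[5] Chigansky, P. and van Handel, R. (2010). A Complete Solution to Blackwell's Unique Ergodicity Problem for Hidden Markov Chains. *Ann. Appl. Probab.* **20** 2318–2345.

[6] Dafermos, C. M. and Slemrod, M. (1973). Asymptotic Behavior of Nonlinear Contraction Semigroups. *J. Functional Analysis* **13** 97–106.

[7] Hewitt, E. and Ross, K. A. (1963). *Abstract Harmonic Analysis I.* Springer, Berlin.

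[8] Howard, R. (1960). *Dynamic Programming and Markov Processes.* John Wiley, New York.

[9] Jacobs, K. and Keane, M. (1969). 0-1-Sequences of Toeplitz Type. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **13** 123–131.

[10] Kunita, H. (1971). Asymptotic Behavior of the Nonlinear Filtering Errors of Markov Processes. *J. Multivariate Anal.* **1** 365–393.

[11] Lanery, E. (1967). Étude Asymptotique des Systèmes Markoviens à Commande. *Rev. Française Informat. Recherche Opérationnelle* **1** 3–56.

[12] Nussbaum, R. D. (1990). Omega Limit Sets of Nonexpansive Maps: Finiteness and Cardinality Estimates. *Differential Integral Equations* **3** 523–540.

[13] Platzman, L. K. (1980). Optimal Infinite-Horizon Undiscounted Control of Finite Probabilistic Systems. *SIAM J. Control Optim.* **18** 362–380.

[14] Rota, G.-C. and Strang, G. (1960). A Note on the Joint Spectral Radius. *Indag. Math.* **22** 379–381.

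[15] Schweitzer, P. J. and Federgruen, A. (1977). The Asymptotic Behavior of Undiscounted Value Iteration in Markov Decision Problems. *Math. Oper. Res.* **2** 360–381.

[16] Sine, R. (1990). A Nonlinear Perron–Frobenius Theorem. *Proc. Amer. Math. Soc.* **109** 331–336.

[17] Tao, T. (2016). The Logarithmically Averaged Chowla and Elliott Conjectures for Two-Point Correlations. *Forum Math. Pi* **4** e8.

[18] Weller, D. (1987). Hilbert's Metric, Part Metric and Selfmappings of a Cone. Ph.D. dissertation, Universität Bremen.

[19] Ziliotto, B. (2016). Zero-Sum Repeated Games: Counterexamples to the Existence of the Asymptotic Value and the Conjecture maxmin = lim $v_n$. *Ann. Probab.* **44** 1107–1133.
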